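# Nowhere differentiable weakly regular functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a continuous function that is weakly regular at every point, in the sense of Jourani, must be Fréchet differentiable somewhere. On the line it is differentiable almost everywhere. In every Asplund space of dimension at least two the answer is negative, even for everywhere prox-regular functions. We find two critical exponents in $\mathbb R^n$, $n\ge2$. First, suppose that the prox-regularity constant at a subgradient $v$ is $O(1+|v|^q)$. If $q\le2$, continuity implies local Lipschitz continuity. For each $q>2$ there is a nowhere differentiable example, which is Hölder with the best possible exponent $(q-2)/(q-1)$. Second, a continuous weakly regular function in $W^{1,p}_{loc}$ is differentiable almost everywhere if $p>n-1$, or if $n=2$ and $p=1$. For $n\ge3$ there are continuous, everywhere prox-regular, nowhere differentiable functions in $W^{1,n-1}_{loc}$.

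**Mathematics Subject Classifications (2020):** 49J52, 26B05, 26A27, 46E35.

**Key words:** weak regularity, Mordukhovich regularity, prox-regularity, weak submonotonicity, nowhere differentiable functions.

## 1 Introduction

Jourani [10] introduced weak regularity as a common generalization of convexity, amenability and the prox-regularity of Poliquin and Rockafellar [13]. He showed that in finite dimension it amounts to the equality of the Fréchet and limiting subdifferentials. Real-valued convex, lower-$\mathcal C^2$ and amenable functions on $\mathbb R^n$ are locally Lipschitz, hence differentiable almost everywhere. Weak regularity and the weak submonotonicity of [10], however, only test bounded sets of subgradients. They allow square-root singularities, as in Examples 1 and 4 of [10].

Our purpose is to find out how much differentiability remains. *Must a continuous function that is weakly regular at every point be differentiable at some point?* We show that the answer is positive on the line and negative in all higher dimensions.

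The counterexamples satisfy a much stronger, global condition:
$$f(y)\ge f(x)+\langle v,y-x\rangle-\rho(|v|)\,|y-x|^2\qquad\text{for all }x,y\text{ and all }v\in\partial f(x).$$
This is a form of the $\varphi$-convexity of Degiovanni, Marino and Tosques [5]. Linear growth of $\rho$ corresponds to the primal lower-nice functions of Poliquin [12]. For continuous $f$, quadratic growth still forces local Lipschitz continuity. We prove that, for $n\ge2$, every larger power permits nowhere differentiability. We also show that $n-1$ is the critical Sobolev exponent.

The closest earlier example we know is the Takagi–van der Waerden function, studied by Góra and Stern [9]. Its proximal subdifferential is $\mathbb R$ on a countable dense set and is empty elsewhere. Its limiting subdifferential is therefore $\mathbb R$ everywhere, and it is not weakly regular. The difficulty in our problem is to keep the graph of the Fréchet subdifferential closed. We do this with a dense network of valleys whose slopes become infinite at their ends.

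The dyadic network, with finer lines carrying larger slopes, was suggested by Aldous's binary hierarchy of roads [1]. The exponent $n-1$ and the vanishing capacity of segments are familiar from the theory of monotone Sobolev functions [11]. The positive results of Section 4 use standard arguments, including one of Goffman and Ziemer [8], and serve to show that the examples are sharp. The main results are Theorems 6.1 and 7.1.

Sections 2 and 3 fix the notation and tools, and Section 4 gives the positive results. Section 5 computes the subdifferential of functions built on a dyadic grid. Sections 6 and 7 construct the Hölder and the Sobolev examples.

## 2 Notations

We denote by $X$ an Asplund space and by $B(x,r)$ a closed ball. On $\mathbb R^n$, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_1$ is the $\ell_1$ norm and $e_1,\dots,e_n$ is the canonical basis. *Differentiable* means Fréchet differentiable, and *periodic* means $\mathbb Z^n$-periodic. The *chord* of a function on a segment is the affine function with the same values at the endpoints. A function is *multi-affine* if it is affine in each variable.

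## 3 Tools from nonsmooth analysis

Let $f:X\to\mathbb R$ be continuous. Its Fréchet subdifferential is
$$\partial_Ff(x)=\{v\in X^*:\ f(x+h)\ge f(x)+\langle v,h\rangle+o(\|h\|)\}.$$
Its limiting subdifferential $\partial f(x)$ consists of the weak-star limits of sequences $v_k\in\partial_Ff(x_k)$ with $x_k\to x$.

Following [10], $f$ is *weakly regular* (WR) at $x$ if, for each $v_0\in\partial f(x)$, there are $\varepsilon>0$ and $\varphi(t)=o(t)$ such that
$$f(y)\ge f(x)+\langle v,y-x\rangle-\varphi(\|y-x\|)$$
whenever $\|y-x\|<\varepsilon$, $v\in\partial f(x)$ and $\|v-v_0\|<\varepsilon$. This implies $\partial f(x)=\partial_Ff(x)$.

**Definition 3.1** *Let $\rho:\mathbb R_+\to\mathbb R_+$ be nondecreasing. A continuous function $f$ is $\rho$-regular if*
$$f(y)\ge f(x)+\langle v,y-x\rangle-\rho(\|v\|)\|y-x\|^2\qquad\forall x,y\in X,\ \forall v\in\partial_Ff(x).\tag{1}$$
*It is regular of order $q$ if one can take $\rho(R)=C(1+R^q)$ for some $C>0$.*

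**Proposition 3.1** *If $f$ is $\rho$-regular, then $\partial f=\partial_Ff$. Moreover $f$ is WR at every point, and prox-regular at every point for every subgradient. If $v\in\partial f(x)$ and $v'\in\partial f(x')$ have norm at most $R$, then*
$$\langle v-v',x-x'\rangle\ge-2\rho(R)\|x-x'\|^2 .$$

**Proof.** Weak-star convergent sequences are bounded. Passing to the limit in (1) therefore shows that limiting subgradients are Fréchet subgradients. Weak regularity and prox-regularity relative to $v_0$ follow from (1) with the constant $\rho(\|v_0\|+1)$. The last inequality is the sum of two instances of (1). $\diamondsuit$

In particular, $\partial f$ is locally monotone in the sense of Colombo and Goncharov [4], and weakly submonotone in the sense of [10], at each point of its domain.

**Lemma 3.1** *Let $f$ be continuous near $x_0\in\mathbb R^n$, with $\partial f(x_0)=\partial_Ff(x_0)=\{v\}$. Then $f$ is strictly differentiable at $x_0$, and hence Lipschitz near $x_0$.*

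**Proof.** We may assume that $x_0=0$, $v=0$ and $f(0)=0$. Fix $c>0$. There is $r>0$ such that, on $B(0,r)$, we have $f\ge-c|\cdot|/2$ and no Fréchet subgradient has norm $c$.

Let $|x|<r/4$. The function $f+c|\cdot-x|$ is smaller than $cr/4$ at $0$ and larger than $cr/4$ on the sphere of radius $r$. Its minimum over $B(0,r)$ is thus attained at an interior point $y$. If $y\ne x$, then $c(x-y)/|x-y|\in\partial_Ff(y)$, which is excluded. Hence $f(x)\le f(x')+c|x-x'|$ for all $x'\in B(0,r)$. So $f$ is $c$-Lipschitz near $0$, and $c$ was arbitrary. $\diamondsuit$

## 4 Differentiability from weak regularity

**Theorem 4.1** *Let $f:\mathbb R^n\to\mathbb R$ be continuous and WR at almost every point. Assume one of the following:*

*i) $n=1$;*

*ii) $n=2$ and $f\in W^{1,1}_{loc}$;*

*iii) $n\ge2$ and $f\in W^{1,p}_{loc}$ for some $p>n-1$.*

*Then $f$ is strictly differentiable almost everywhere, and locally Lipschitz on an open set of full measure.*

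**Proof.** By Lemma 3.1 and weak regularity, it suffices to show that, for almost every $x$, the set $\partial f(x)$ is nonempty and $\partial_Ff(x)$ has at most one element.

*i)* The set $Z=\{x:0\in\partial f(x)\}$ is closed and contains all local minimizers. On each component of $\mathbb R\setminus Z$ the function is therefore quasiconcave, hence piecewise monotone and differentiable almost everywhere. So $\partial f\ne\emptyset$ almost everywhere. If $\partial_Ff(x)$ has two elements, then $x$ is a strict local minimizer of $t\mapsto f(t)-rt$ for some rational $r$. There are only countably many such points.

*ii), iii)* Put $p=1$ in case ii), and assume $p<\infty$ in case iii). For almost every $x$, with $v$ the weak gradient at $x$, the functions
$$f_r(y)=\frac{f(x+ry)-f(x)}r-\langle v,y\rangle$$
tend to $0$ in $W^{1,p}(B(0,2))$ as $r\to0$ [7, Section 6.1]. By Fubini's theorem, a sequence of them tends to $0$ in $W^{1,p}$ of some sphere centred at $0$. By the Sobolev embedding on that sphere, the convergence there is uniform. Thus there are $s_j\to0$ with
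$$\max_{|y|=s_j}|f(x+y)-f(x)-\langle v,y\rangle|=o(s_j).$$
This gives $\partial_Ff(x)\subset\{v\}$. It also shows that, for large $j$, the function $f(x+y)-\langle v,y\rangle+|y|^2/s_j$ attains its minimum over $B(0,s_j)$ at an interior point $y_j$. Then $\partial_Ff(x+y_j)$ meets $B(v,2)$, so $\partial f(x)\ne\emptyset$. $\diamondsuit$

**Proposition 4.1** *Let $f:\mathbb R^n\to\mathbb R$ be regular of order $q\ge2$, and put $\alpha=(q-2)/(q-1)$. Suppose that $|f(x)-f(y)|=o(|x-y|^\alpha)$ as $|x-y|\to0$, uniformly on bounded sets. Then $f$ is locally Lipschitz.*

**Proof.** Let $v\in\partial_Ff(x)$ with $R=|v|\ge1$, and put $t=R^{1-q}/(4C)$. By (1),
$$f(x+tv/R)-f(x)\ge Rt-2CR^qt^2=Rt/2=c\,t^\alpha,$$
where $c>0$ depends only on $C$ and $q$. Since $t\to0$ as $R\to\infty$, the Fréchet subgradients are bounded on bounded sets. Hence $f$ is locally Lipschitz [3, Theorem 1.7.3]. $\diamondsuit$

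For $q=2$ the hypothesis is just continuity. So every function that is regular of order at most $2$ is locally Lipschitz.

## 5 Weak regularity from arches on a grid

From now on $n\ge2$ and $\alpha\in(0,1)$ are fixed, and $\kappa=\alpha(1-\alpha)/9$. We first describe the profile to be used on each segment.

Fix an even function $\zeta:\mathbb R\to[0,1]$ that is smooth off $0$ and nonincreasing on $\mathbb R_+$, with $\zeta(s)=1-|s|^\alpha$ for $|s|\le1/2$ and $\zeta(s)=0$ for $|s|\ge1$. Let $\gamma$ be a concave $\mathcal C^2$ function on $[0,w]$. Put
$$d(t)=\min(t,w-t),\qquad\theta(t)=t^\alpha+(w-t)^\alpha-w^\alpha .$$
The strictly concave function $\gamma+\theta$ has a unique maximizer $p$, and $0<p<w$. With $r=d(p)$, set
$$b(t)=\theta(t)+r^\alpha\zeta\Big(\frac{t-p}r\Big),\qquad h=\gamma+b,\qquad\delta(t)=\min(d(t),|t-p|).$$
We call $h$ the *arch over $\gamma$*, $p$ its *summit*, and the intervals $(0,p)$ and $(p,w)$ its *flanks*. Note that $b(0)=b(w)=0$.

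**Lemma 5.1** *There is $C_0$, independent of $w$ and $\gamma$, such that:*

*i) $|b(s)-b(t)|\le C_0|s-t|^\alpha$, and $|b''|\le C_0\delta^{\alpha-2}$ on the flanks;*

*ii) $h$ exceeds its chord by at least $\kappa d^\alpha$;*

*iii) $h'\ge\kappa\delta^{\alpha-1}$ on $(0,p)$ and $h'\le-\kappa\delta^{\alpha-1}$ on $(p,w)$.*

**Proof.** Assertion i) follows by scaling. For $t\le w/2$ we have
$$w^\alpha-(w-t)^\alpha\le\alpha t(w-t)^{\alpha-1}\le\alpha t^\alpha.$$
So $b\ge\theta\ge(1-\alpha)d^\alpha$, and ii) follows from the concavity of $\gamma$.

For iii), let $t<p$, the other case being symmetric. Both $\gamma+\theta$ and the term containing $\zeta$ are nondecreasing on $(0,p)$. If $p-t\le r/2$, then $\delta(t)=p-t$, and the derivative of the latter term is $\alpha\delta(t)^{\alpha-1}$.

If $p-t>r/2$, write $\delta=\delta(t)=\min(t,p-t)$. Then $d\le3\delta$ on $[t,t+\delta]\subset(0,p]$. Indeed, use $d(s)\le s$ if $\delta=t$, and $d(s)\le r+p-s$ if $\delta=p-t$. Since $-\theta''\ge\alpha(1-\alpha)d^{\alpha-2}$, we get
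$$(\gamma+\theta)'(t)\ge\int_t^{t+\delta}(-\theta'')\ge\alpha(1-\alpha)3^{\alpha-2}\delta^{\alpha-1}\ge\kappa\delta^{\alpha-1}.\qquad\diamondsuit$$

We now define the grid. Fix an integer $N\ge0$ and put $\Lambda_0=2^{-N}\mathbb Z^n$. Let $i(0),i(1),\dots$ run cyclically through $1,\dots,n$. The lattice $\Lambda_{k+1}$ is obtained from $\Lambda_k$ by halving the mesh in the direction $e_{i(k)}$. The mesh of $\Lambda_k$ in that direction is
$$w_k=2^{-N-\lfloor k/n\rfloor},$$
and each of its other meshes is $w_k$ or $w_k/2$. The closed boxes of $\Lambda_k$ are the *$k$-cells*, and their edges are the *$k$-edges*.

Put $A_0=\Lambda_0$. A *bar born at step $k$* is a $k$-edge parallel to $e_{i(k)}$ that is not contained in $A_k$. Let $A_{k+1}$ be the union of $A_k$ and these bars, and let $A=\bigcup_kA_k$.

By induction, $A_k$ contains $\Lambda_k$ and is the union of $\Lambda_0$ and some $k$-edges. Hence a bar born at step $k$ meets $A_k$ exactly at its endpoints. It follows that $A$ is the disjoint union of $\Lambda_0$ and the relative interiors of all bars. We parametrize bars by arc length, in the direction of the increasing coordinate.

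**Definition 5.1** *A continuous periodic function $f:\mathbb R^n\to\mathbb R$ is admissible if its restriction to every bar is an arch.*

Admissible functions are constructed in Sections 6 and 7.

**Theorem 5.1** *Let $f$ be admissible. Then:*

*i) $\partial_Ff(a)=\mathbb R^n$ if $a\in\Lambda_0$; $\partial_Ff(a)=\{v:v_i=h'(a)\}$ if $a$ lies on a flank of an arch $h$ parallel to $e_i$; and $\partial_Ff(a)=\emptyset$ at all other points;*

*ii) $f$ is nowhere differentiable;*

*iii) $f$ is $\rho$-regular for some $\rho$;*

*iv) if $f$ is $\alpha$-Hölder and all its arches are over affine functions, then $f$ is regular of order $(2-\alpha)/(1-\alpha)$.*

The proof rests on a minimum principle and on a growth estimate across the flanks.

**Lemma 5.2** *Let $Q$ be a $k$-cell and let $\phi$ be continuous on $Q$. Suppose that, on each bar contained in $Q$ and born at a step $j\ge k$, the minimum of $\phi$ is attained at an endpoint. Then $\min_Q\phi=\min_{Q\cap A_k}\phi$.*

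**Proof.** For $j\ge k$, the cell $Q$ is a union of $j$-cells. So each point of $Q\cap(A_{j+1}\setminus A_j)$ lies on a bar that is contained in $Q$ and has its endpoints in $A_j$. Therefore $\min_{Q\cap A_j}\phi$ does not depend on $j\ge k$. Finally, $Q\cap A$ is dense in $Q$. $\diamondsuit$

For an admissible $f$ and $r>0$, put
$$L(r)=\sup\Big\{\frac{|f(x)-f(y)|}{\|x-y\|_1}:\ \|x-y\|_1\ge r\Big\}.$$
This is finite because $f$ is bounded.

**Lemma 5.3** *Let $f$ be admissible, and consider either of the following situations.*

*a) The point $a$ lies on a flank $I$ of an arch $h$, and $\pi$ is the orthogonal projection onto the line $\ell\supset I$. The number $M$ bounds $|h''|$ on $I\cap B(a,\delta(a)/2)$. The mesh $w=w_k$ satisfies $w\le\delta(a)/4$ and $Mw^{2-\alpha}\le\kappa$.*

*b) $a\in\Lambda_0$, $\pi\equiv a$, $M=0$, $k=0$ and $w=w_0$.*

*Put $z(y)=\|y-\pi y\|_1$ and $K=L(w/4)+(w/4)^{\alpha-1}$. Then*
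$$f(y)\ge f(\pi y)+\frac\kappa2z(y)^\alpha-Kz(y)\qquad\text{whenever }\|y-a\|_1\le w/2.\tag{2}$$

**Proof.** In case a), the bar containing $I$ is longer than $w$, so it was born before step $k$. Each $y$ as in (2) lies in a $k$-cell $Q$ with an edge on $\ell$. That edge is $\pi(Q)$, and it is contained in $I\cap B(a,\delta(a)/2)$. In case b), $y$ lies in a $0$-cell $Q$ with vertex $a$. In both cases $z$ is affine on $Q$. Let $\beta$ denote the right-hand side of (2). We apply Lemma 5.2 to $f-\beta$.

*First, $f\ge\beta$ on $Q\cap A_k$.* Let $y$ belong to this set. If $z(y)=0$ there is equality. If $z(y)\ge w/4$ the inequality follows from the definition of $K$. This settles case b).

Suppose, in case a), that $0<z(y)<w/4$. All meshes of $\Lambda_k$ are at least $w/2$, and $y$ lies on a $k$-edge. This edge must therefore be perpendicular to $\ell$ and have $\pi y$ as an endpoint. It is part of a bar $E$ born before step $k$, whose length is at least $w$. Since $\pi y\in I$ and the interiors of bars are disjoint, $\pi y$ is an endpoint of $E$. The chord of $f$ on $E$ has slope at most $L(w/4)$ in absolute value. By Lemma 5.1 ii),
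$$f(y)\ge f(\pi y)-L(w/4)z(y)+\kappa z(y)^\alpha\ge\beta(y).$$

*Next, let $E\subset Q$ be a bar born at a step $j\ge k$.* Its length is at most $w$. Let $d$ denote the distance to its endpoints. We claim that $\beta$ exceeds its chord on $E$ by at most $\kappa d^\alpha$.

If $E$ is parallel to $\ell$, then $z$ is constant on $E$, and the excess is at most
$$Mwd\le Mw^{2-\alpha}d^\alpha\le\kappa d^\alpha.$$
Otherwise, and always in case b), $\pi$ is constant on $E$ and $z$ has slope $\pm1$. Then $\beta$ is an affine function plus an $\alpha$-Hölder function with constant $\kappa/2$. The latter differs from its chord by at most $\kappa d^\alpha$. This proves the claim.

By Lemma 5.1 ii), $f-\beta$ lies above its chord on $E$, so its minimum is attained at an endpoint. Lemma 5.2 now gives $f\ge\beta$ on $Q$. $\diamondsuit$

**Proof of Theorem 5.1.** *Step 1: points without subgradients.* Let $x\notin A$, let $Q$ be a $k$-cell containing $x$, and put $c_k=\kappa w_k^{\alpha-1}$. Consider a bar born at a step $j\ge k$. By Lemma 5.1 iii), the function $f+c_k|\cdot-x|$ is nondecreasing up to the summit of this bar and nonincreasing after it. Lemma 5.2 gives $x_k\in Q\cap A_k$ with
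$$f(x_k)\le f(x)-c_k|x_k-x|.$$
Since $x_k\ne x$, $x_k\to x$ and $c_k\to\infty$, we get $\partial_Ff(x)=\emptyset$. The same conclusion holds at a summit, by Lemma 5.1 iii). On a flank parallel to $e_i$, every $v\in\partial_Ff(a)$ clearly satisfies $v_i=h'(a)$.

*Step 2: the subgradient inequality.* Let $R\ge1$ and $|v|\le R$. Assume that $a\in\Lambda_0$, or that $a$ lies on a flank parallel to $e_i$ and $v_i=h'(a)$.

In the second case Lemma 5.1 iii) gives
$$\delta(a)\ge\delta_R:=(\kappa/R)^{1/(1-\alpha)}.$$
Modulo $\mathbb Z^n$, only finitely many bars have length at least $\delta_R$. Let $\Gamma_R$ bound $|\gamma''|$ for their arches. We apply Lemma 5.3 a) with
$$M=\Gamma_R+C_0(\delta_R/2)^{\alpha-2},$$
and with the largest $w=w_k$ such that $w\le\delta_R/4$ and $Mw^{2-\alpha}\le\kappa$. In the first case we apply Lemma 5.3 b). In both cases put
$$r=\min\Big\{\frac w2,\ \Big(\frac\kappa{2K+2R}\Big)^{1/(1-\alpha)}\Big\}.$$

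If $\|y-a\|_1\le r$, then $\frac\kappa2z(y)^\alpha\ge(K+R)z(y)$. By (2) and Taylor's formula along the flank,
$$f(y)\ge f(\pi y)+Rz(y)\ge f(a)+\langle v,y-a\rangle-M\|y-a\|_1^2 .$$
If $\|y-a\|_1\ge r$, then
$$f(y)-f(a)-\langle v,y-a\rangle\ge-(L(r)+R)\|y-a\|_1\ge-\frac{L(r)+R}r\|y-a\|_1^2 .$$
So for every $y$ we have $f(y)\ge f(a)+\langle v,y-a\rangle-\sigma|y-a|^2$, where
$$\sigma=n\max\Big\{M,\frac{L(r)+R}r\Big\}.\tag{3}$$
In each of the two cases, $\sigma$ depends on $R$ but not on $a$ or $v$. This proves i) and iii). By i), and because $n\ge2$, the set $\partial_Ff(a)$ is never a singleton. This proves ii).

*Step 3: the order.* Under the assumptions of iv), we can take $\Gamma_R=0$, and $L(r)=O(r^{\alpha-1})$. Put $s=R^{-1/(1-\alpha)}\le1$, so that $R=s^{\alpha-1}$. With constants independent of $R$, we obtain successively
$$M\le Cs^{\alpha-2},\qquad w\ge s/C,\qquad K\le CR,\qquad r\ge s/C,\qquad L(r)\le CR.$$
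Then (3) gives $\sigma\le Cs^{\alpha-2}=CR^{(2-\alpha)/(1-\alpha)}$. $\diamondsuit$

## 6 Nowhere differentiable Hölder functions

**Theorem 6.1** *Let $n\ge2$, $q>2$ and $\alpha=(q-2)/(q-1)$. Every continuous periodic function on $\mathbb R^n$ is a uniform limit of periodic functions $f$ with the following properties:*

*i) $f$ is $\alpha$-Hölder and regular of order $q$, hence WR and prox-regular at every point;*

*ii) $f$ is nowhere differentiable;*

*iii) the domain of $\partial f$ is a dense countable union of points and segments.*

By Proposition 4.1, neither the condition $q>2$ nor the Hölder exponent can be improved.

The proof uses an extension lemma, which will also be needed in Section 7. Let $\mathcal U_k$ be the set of continuous periodic functions whose restriction to each closed $k$-cell is smooth and concave in each variable. These functions are Lipschitz, and $\mathcal U_k\subset\mathcal U_{k+1}$.

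**Lemma 6.1** *Let $u\in\mathcal U_k$. Let $f$ be a periodic function on $A_k$ that is an arch on every bar born before step $k$. Then $f$ extends to an $\alpha$-Hölder admissible function with*
$$\|f-u\|_\infty\le\sup_{A_k}|f-u|+C_1w_k^\alpha,\tag{4}$$
*where $C_1$ is independent of $f$, $u$, $k$ and $N$. If $u$ is multi-affine on the $k$-cells, the added arches are over affine functions.*

**Proof.** Suppose that $f$ is defined on $A_j$, with $j\ge k$, and let $E$ be a bar born at step $j$. Let $\gamma$ be the sum of $u|_E$ and the affine function that equals $f-u$ at the endpoints of $E$. Define $f$ on $E$ as the arch over $\gamma$. By induction this defines a periodic function on $A$.

Put $F=f-u$. On each added bar, $F$ is its chord plus the function $b$ of Lemma 5.1. Hence
$$\sup_{A_{j+1}}|F|\le\sup_{A_j}|F|+C_0w_j^\alpha.$$
Summing over $j\ge k$ gives the bound (4) on $A$.

Modulo $\mathbb Z^n$, only finitely many bars were born before step $k$. So there is $H$ such that, on every bar, $F$ is an affine function plus an $\alpha$-Hölder function with constant $H$.

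Let $G_j$ be multi-affine on the $j$-cells and equal to $F$ on $\Lambda_j$. The difference $G_{j+1}-G_j$ is multi-affine on the $(j+1)$-cells and vanishes on $\Lambda_j$. Each other point of $\Lambda_{j+1}$ is the midpoint of a $j$-edge of length $w_j$ contained in a bar. At that point the difference is the deviation of $F$ from its chord on this edge. Consequently
$$\|G_{j+1}-G_j\|_\infty\le Hw_j^\alpha,\qquad\operatorname{Lip}(G_{j+1}-G_j)\le CHw_j^{\alpha-1}.$$
Since $\sum_j\min(w_j^\alpha,\,tw_j^{\alpha-1})\le Ct^\alpha$ for $t>0$, the sequence $(G_j)$ converges uniformly to an $\alpha$-Hölder function $G$.

The functions $G$ and $F$ agree on $\bigcup_j\Lambda_j$, which is dense in every bar. So they agree on $A$, and $u+G$ is the required extension. The bound (4) extends to $\mathbb R^n$ by density. $\diamondsuit$

**Proof of Theorem 6.1.** Let $u$ be the multi-affine interpolant of the given function on $\Lambda_0=2^{-N}\mathbb Z^n$. Apply Lemma 6.1 with $k=0$ and $f=u$ on $\Lambda_0$. We obtain an $\alpha$-Hölder admissible function, all of whose arches are over affine functions, with $\|f-u\|_\infty\le C_12^{-N\alpha}$. Since $(2-\alpha)/(1-\alpha)=q$, Theorem 5.1 and Proposition 3.1 give i), ii) and iii). It remains to let $N\to\infty$. $\diamondsuit$

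**Corollary 6.1** *Let $X$ be an Asplund space with $\dim X\ge2$, and let $q>2$. There is a bounded Hölder function on $X$ that is regular of order $q$, hence WR at every point, and nowhere differentiable.*

**Proof.** Take $f$ from Theorem 6.1 with $n=2$. Let $P:X\to\mathbb R^2$ be a bounded linear surjection with a linear right inverse $J$, and put $F=f\circ P$.

Every $x^*\in\partial_FF(x)$ vanishes on $\ker P$. Hence $x^*=P^*v$, where $v=J^*x^*\in\partial_Ff(Px)$ and $|v|\le\|J\|\,\|x^*\|$. So (1) passes from $f$ to $F$ with the same order. Since $F(x+J\cdot)=f(Px+\cdot)$, the function $F$ is nowhere differentiable. $\diamondsuit$

**Remark 1** *The domain of $\partial f$ must be small in any such example. For a continuous function on $\mathbb R^n$, the Fréchet subdifferential has at most one element almost everywhere [2]. By Lemma 3.1, a continuous, everywhere WR, nowhere differentiable function therefore has $\partial f=\emptyset$ almost everywhere. On the other hand, the domain cannot have dimension less than one. By [6, Theorem 3.4], each point with $0\notin\partial f(x)$ is the origin of a nonconstant descent curve along which the limiting slope $\operatorname{dist}(0,\partial f)$ is integrable.*

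## 7 Nowhere differentiable Sobolev functions

We finally show that the exponent in Theorem 4.1 iii) is sharp.

**Theorem 7.1** *Let $n\ge3$. There is a continuous periodic function $f\in W^{1,n-1}_{loc}(\mathbb R^n)$ that is nowhere differentiable and $\rho$-regular for some $\rho$, hence WR and prox-regular at every point. Such functions approximate any smooth periodic function, simultaneously in the uniform norm and in $W^{1,n-1}((0,1)^n)$.*

We fix any $\alpha\in(0,1)$ and write $\|\cdot\|_{n-1}$ for the norm of $L^{n-1}((0,1)^n)$. The proof iterates the following lemma.

**Lemma 7.1** *Let $n\ge3$. Let $f$ be admissible and let $u\in\mathcal U_k$ satisfy $\|f-u\|_\infty\le\varepsilon$. Then there are $m>k$, $\tilde u\in\mathcal U_m$ and an admissible $\tilde f$, equal to $f$ on $A_m$, such that*
$$\|\tilde f-\tilde u\|_\infty\le\varepsilon/2,\qquad\|\tilde u-u\|_\infty\le3\varepsilon,\qquad\|\nabla\tilde u-\nabla u\|_{n-1}\le\varepsilon .$$

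**Proof.** Choose $m>k$ so large that $C_1w_m^\alpha\le\varepsilon/4$ and the multi-affine interpolant $g$ of $f$ on $\Lambda_m$ satisfies $\|g-f\|_\infty\le\varepsilon/4$. Put $U=u+3\varepsilon$, so that
$$\varepsilon\le U-g\le5\varepsilon.$$

*A cut-off function.* On each $m$-cell, use normalized coordinates $t\in[0,1]^n$. For $0<\tau<1/2$, put
$$s_i=t_i(1-t_i),\qquad P=\sum_{i<j}s_is_j,\qquad\psi_\tau=\frac{\log(1+P/\tau)}{\log(1/\tau)} .$$
The function $P$ is continuous across cells, is concave in each variable on each cell, and vanishes exactly on the $m$-edges. So $\psi_\tau\in\mathcal U_m$ is nonnegative and vanishes on the $m$-edges. At all other points it tends to $1$ as $\tau\to0$.

Where $s_1=\max_is_i$, we have $|\nabla P|\le Cs_1$ and $\tau+P\ge s_1(\tau+s_2+\dots+s_n)$. Hence
$$|\nabla\psi_\tau|\le\frac C{(\tau+s_2+\dots+s_n)\log(1/\tau)},$$
with $C$ independent of $\tau$. The sum $s_2+\dots+s_n$ is comparable to the distance from $(t_2,\dots,t_n)$ to the vertices of $[0,1]^{n-1}$. So the integral of $(\tau+s_2+\dots+s_n)^{1-n}$ is $O(\log(1/\tau))$. By symmetry in the indices, and because $n\ge3$,
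$$\|\nabla\psi_\tau\|_{n-1}^{n-1}\le C\,(\log(1/\tau))^{2-n}\longrightarrow0 .\tag{5}$$

*A smooth minimum.* Let $\chi$ be a smooth even convex function with $\chi(t)=|t|$ for $|t|\ge\varepsilon$, and put
$$\mu(s,t)=\tfrac12\big(s+t-\chi(s-t)\big).$$
Then $\mu$ is concave, and its partial derivatives $\mu_1,\mu_2$ are nonnegative with sum $1$. Moreover $\mu(s,t)\le\min(s,t)$, with equality when $|s-t|\ge\varepsilon$. It follows that
$$u_\tau:=\mu(U,\ g+7\varepsilon\psi_\tau)\in\mathcal U_m,\qquad g\le u_\tau\le U,\qquad u_\tau=g\ \text{ on }A_m .$$
In particular $\|u_\tau-u\|_\infty\le3\varepsilon$. Almost everywhere,
$$\nabla u_\tau-\nabla u=\mu_2\,(\nabla g-\nabla u)+7\varepsilon\mu_2\nabla\psi_\tau ,$$
where $\mu_2$ is evaluated at $(U,g+7\varepsilon\psi_\tau)$.

At each point off the $m$-edges, $g+7\varepsilon\psi_\tau-U$ has a limit at least $2\varepsilon$ as $\tau\to0$. So $\mu_2=0$ at that point for small $\tau$. Dominated convergence and (5) give $\|\nabla u_\tau-\nabla u\|_{n-1}\to0$.

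Take $\tilde u=u_\tau$ with $\tau$ small. On $A_m$ we have $|f-\tilde u|=|f-g|\le\varepsilon/4$. Lemma 6.1, applied to $\tilde u$ and $f|_{A_m}$, yields $\tilde f$ with $\|\tilde f-\tilde u\|_\infty\le\varepsilon/2$. $\diamondsuit$

**Proof of Theorem 7.1.** Let $u_0$ be the multi-affine interpolant on $\Lambda_0$ of a given smooth periodic function. Lemma 6.1 gives an admissible $f_0$ with
$$\|f_0-u_0\|_\infty\le\varepsilon_0:=C_12^{-N\alpha}.$$
Iterating Lemma 7.1, we obtain integers $0=k_0<k_1<\cdots$, functions $u_j\in\mathcal U_{k_j}$ and admissible functions $f_j$. They satisfy $f_{j+1}=f_j$ on $A_{k_{j+1}}$ and, with $\varepsilon_j=2^{-j}\varepsilon_0$,
$$\|f_j-u_j\|_\infty\le\varepsilon_j,\qquad\|u_{j+1}-u_j\|_\infty\le3\varepsilon_j,\qquad\|\nabla u_{j+1}-\nabla u_j\|_{n-1}\le\varepsilon_j .$$

Thus $(u_j)$ converges uniformly and in $W^{1,n-1}_{loc}$ to a continuous periodic function $f$, and $f_j\to f$ uniformly. On each bar the sequence $(f_j)$ is eventually constant, so $f$ is admissible. By Theorem 5.1 it is $\rho$-regular for some $\rho$ and nowhere differentiable.

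Finally, $\|f-u_0\|_\infty\le6\varepsilon_0$ and $\|\nabla f-\nabla u_0\|_{n-1}\le2\varepsilon_0$. As $N\to\infty$, $\varepsilon_0$ tends to $0$ and $u_0$ tends to the given function in $W^{1,\infty}$. $\diamondsuit$

## References

[1] D. J. Aldous: Scale-invariant random spatial networks, arXiv:1204.0817.

[2] J. Benoist: The size of the Dini subdifferential, Proc. Amer. Math. Soc., 129 (2001), 525-530.

[3] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski: Nonsmooth Analysis and Control Theory, Springer, New York (1998).

[4] G. Colombo, V. V. Goncharov: Variational inequalities and regularity properties of closed sets in Hilbert spaces, J. Convex Anal., 8 (2001), 197-221.

[5] M. Degiovanni, A. Marino, M. Tosques: Evolution equations with lack of convexity, Nonlinear Anal., 9 (1985), 1401-1443.

[6] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis: Curves of descent, arXiv:1212.1231.

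[7] L. C. Evans, R. F. Gariepy: Measure Theory and Fine Properties of Functions, CRC Press, Boca Raton (1992).

[8] C. Goffman, W. P. Ziemer: Higher dimensional mappings for which the area formula holds, Ann. of Math., 92 (1970), 482-488.

[9] P. Góra, R. J. Stern: Subdifferential analysis of the van der Waerden function, J. Convex Anal., 18 (2011), 699-705.

[10] A. Jourani: Weak regularity of functions and sets in Asplund spaces, Nonlinear Anal., 65 (2006), 660-676.

[11] J. Onninen: Differentiability of monotone Sobolev functions, Real Anal. Exchange, 26 (2000/01), 761-772.

[12] R. A. Poliquin: Integration of subdifferentials of nonconvex functions, Nonlinear Anal., 17 (1991), 385-398.

[13] R. A. Poliquin, R. T. Rockafellar: Prox-regular functions in variational analysis, Trans. Amer. Math. Soc., 348 (1996), 1805-1838.
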